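# How Many Bits Does a Crawl Need? The Exact Trade-off Between Change Signals, Bandwidth and Freshness

Claude

*Autonomous unpublished manuscript*

## Abstract

In web refresh crawling, a search engine spends a limited bandwidth on keeping its copies of web pages current. Under the Poisson model, the optimal policy is known in two extreme cases: when the crawler hears nothing from the hosts (Azar et al.), and when it receives every noisy change-indicating signal they produce (Busa-Fekete et al.). We treat the signalling protocol as part of the design, and determine the best freshness over all protocols, at every crawl rate and every signalling rate. (i) The optimum is given by a program involving one stopping rule per page. No interactive protocol exceeds it, and a decentralized protocol with constant crawl and bit rates approaches it when hosts are large. (ii) When hosts see changes exactly, the optimal rules have a closed form, and they raise false alarms on purpose. (iii) For arbitrary importances, change rates, precisions and recalls, we find the exact worst-case fraction of the full-information optimum that a given number of bits per crawl secures. It is 79.4% for one bit and 99.6% for one byte. The same method gives the exact causal rate in Gallager's 1976 problem on protocol information.

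## 1 Introduction

A search engine can serve current content only if it keeps revisiting the pages it stores, and many of these visits find nothing new. Sitemaps, web pings and hints from content delivery networks all try to replace such visits by short messages. It is therefore natural to ask how much freshness a given amount of messaging can buy, and which messages buy it.

The crawling literature answers this question for particular signals. Cho and Garcia-Molina [6] and Azar et al. [3] optimized the crawl rates when there are none. Kolobov et al. [12] added perfect notifications. Busa-Fekete et al. [5] measured that real *change-indicating signals* (CISs) are far from perfect, and derived the optimal policy for a given precision and recall. In these works the signal is fixed in advance and reaches the crawler in full, so they do not show what a different protocol could achieve.

Information theory offers general tools for control over a limited channel [13]. The closest result is due to Atay, Chandrasekaran and Kostina [2]. They show that the necessary rate is within a logarithmic term of a directed information, minimized over all control laws of the whole system over the whole horizon. Their setting has one encoder, variable-length messages, and a controller with no observations of its own. A crawler has many hosts, needs constant rates, and learns something from every crawl. It also needs the minimization to be solved.

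In this paper we make the following contributions.

1. We reduce the optimization over all protocols to a single crawl interval per page. The resulting upper bound holds for every instance, even with free feedback (Theorem 1).
2. We solve the single-interval problem in closed form for hosts that see changes exactly (Theorem 2).
3. We prove that these noiseless hosts are the worst case. This gives a sharp bits-per-crawl guarantee for every instance of the noisy model of [5] (Theorem 3).
4. We approach the bound with a policy that crawls and communicates at constant rates and needs no communication between hosts (Theorem 4).

Gallager [10] asked how much information a network must carry about Poisson arrivals to deliver them with mean delay $d$. For unit arrival rate he proved the lower bound $-\log(1-e^{-d})$ per message; see also [9, 15]. The case of Theorem 2 without false alarms reproduces his single-message calculation. Our converse technique also yields the exact rate of his problem for causal protocols and many sources (Theorem 5). It decays like $d^{-2}$ rather than $e^{-d}$.

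Several ingredients are borrowed. Communication by rejection sampling comes from [11], and stage-by-stage channel simulation is used for control in [2]. Signals that hold a belief constant between alarms appear in dynamic persuasion [8], and information-constrained timing decisions appear in [16]. The proof of Theorem 3 adapts the "new better than used in expectation" comparison from reliability theory [4].

Section 2 explains how we measure signals, and Section 3 defines the model. Section 4 gives the trade-off, and Section 5 the constant-rate policy. Section 6 evaluates the formulas, and Section 7 concludes. Proofs are in Appendix A, and Gallager's problem is treated in Appendix B.

## 2 Change-Indicating Signals

A signal can be imperfect for two reasons. First, the host may not know what the crawler counts as a change. This is the noise identified in [5], and no protocol removes it. Second, the host may pass on only part of what it knows. This is a design choice, and it is the one we optimize. The same choice arises inside a distributed crawler, where the "hosts" are shards that collect CISs and report to a scheduler.

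We measure a protocol by the entropy of everything the crawler receives, including the arrival times of messages. Timing must be counted, since otherwise a single ping could carry unlimited information. This measure covers per-URL pings, periodic digests, hashes of groups of pages and answers to queries. For comparison, naming one of a trillion URLs takes about 40 bits. Logarithms are natural, so one bit is $\log 2$ nats.

## 3 Setup

**Classical crawling model.** There are $m$ pages. Page $i$ has importance $\mu_i\ge0$, with $\sum_i\mu_i=1$, and changes according to a Poisson process of rate $\Delta_i>0$. Pages are independent, and all are fresh at time $0$.

**CI signals.** As in [5], each change of page $i$ produces a CIS with probability $\lambda_i$, and false CISs arrive at Poisson rate $\nu_i$. We drop the index when discussing one page. Put $\alpha=(1-\lambda)\Delta$ and $\gamma=\lambda\Delta+\nu$. Let $W$ be the counting process of the CISs after a crawl, and let $S$ be the time to the first change. Then

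$$P_t:=\mathbb P(S>t\mid W)=e^{-\alpha t}(\nu/\gamma)^{W(t)},\qquad \mathbb E P_t=e^{-\Delta t}, \tag{1}$$

where the last factor of $P_t$ is $1$ if $W(t)=0$. A page is *noiseless* if $\lambda=1$ and $\nu=0$.

**Policies.** The pages are divided among $k$ hosts. Hosts observe the CISs as they occur and send messages to the crawler. All parties know the parameters and share a random seed $\omega$, which is independent of the pages and contains all of the crawler's randomness. A crawl may reveal the entire past of the crawled page, including its changes and CISs.

Let $M_t$ be the transcript of the messages received up to time $t$, with their arrival times. The crawler acts causally on $\omega$, the transcript and the results of its crawls. We consider two classes of policies with crawl budget $R>0$ and signalling budget $B\in(0,\infty]$.

- **Continuous:** the expected number of crawls by time $t$ is at most $Rt+o(t)$, and $H(M_t\mid\omega)\le Bt+o(t)$. Hosts may pool their observations, and messages from the crawler are free.
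- **Discrete:** crawls occur at the times $j/R$, and one bit is sent at each time $j\log 2/B$, by a host fixed in advance. Each host uses only its own CISs, the seed and private coins.

Every discrete policy belongs to the continuous class.

**Objective.** We maximize

$$O(\pi)=\liminf_{D\to\infty}\frac1D\int_0^D\sum_i\mu_i\,\mathbb P_\pi(\text{page } i\text{ is fresh at time }t)\,dt .$$

## 4 Continuous policies

A *rule* for a page is a randomized stopping time $T$ of $W$ with finite mean. That is, $\mathbb P(T\le t\mid W)$ depends only on $W$ up to time $t$, and $T$ is independent of the changes given $W$. The length, fresh time and information of a rule are

$$\psi(T)=\mathbb E T,\qquad w(T)=\mathbb E\int_0^TP_t\,dt=\mathbb E\min(S,T),\qquad I(T)=I(W;T).$$

Optional stopping for the martingale $\mathbb 1\{S\le t\}-\Delta\min(S,t)$ gives

$$\mathbb P(S\le T)=\Delta\,w(T). \tag{2}$$

Define, with the supremum taken over rules $T_i$ and frequencies $f_i\ge0$,

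$$F(R,B)=\sup\Big\{\sum_i\mu_if_iw_i(T_i)\;:\;f_i\psi(T_i)\le1\ \ \forall i,\quad \sum_if_i\le R,\quad \sum_if_iI(T_i)\le B\Big\}. \tag{3}$$

Here $f_i\psi(T_i)$ is the fraction of time during which page $i$ is maintained at all.

**Theorem 1.** *For every instance, every continuous policy satisfies $O(\pi)\le F(R,B)$.*

Theorem 4 will show that this bound is asymptotically attained. The bound covers protocols that send, say, the parity of several pages, so that crawling one page tells the crawler about the others.

The two known cases are the endpoints of (3). At $B=0$ the rules are independent of $W$, and Jensen's inequality makes fixed intervals optimal. This is the program of [3, 6]. At $B=\infty$ thresholds on $P_t$ are optimal (Lemma 3), and $F(R,\infty)$ is the full-information optimum studied in [5].

We next solve the single-interval problem for noiseless pages. For $0<p<1$ and $p\le q\le1$, let

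$$L(p,q)=\log\frac1{1-p}+\frac{q-p}{1-p},\qquad \mathrm{kl}(q\|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.$$

For $p<q$, put

$$\tau=\log\frac1{1-p},\qquad c=\frac{1-q}{q-p},\qquad a=c+\frac1p=\frac{q(1-p)}{p(q-p)}. \tag{4}$$

The rule $T_{p,q}$ waits for time $\tau/\Delta$. It then asks for a crawl at rate $a\Delta$ if the page is stale, and at rate $c\Delta$ if it is fresh. The rule $T_{p,p}$ crawls exactly at time $\tau/\Delta$.

**Theorem 2.** *For a noiseless page,*

$$\psi(T_{p,q})=L(p,q)/\Delta,\qquad w(T_{p,q})=q/\Delta,\qquad I(T_{p,q})=\mathrm{kl}(q\|p).$$

*For every rule with $\psi>0$ and $I<\infty$, some $T_{p,q}$ has the same $w$, no larger $\psi$ and no larger $I$. Hence, if all pages are noiseless and $B<\infty$,*

$$F(R,B)=\sup\Big\{\sum_i\frac{\mu_if_iq_i}{\Delta_i}\;:\;f_iL(p_i,q_i)\le\Delta_i,\quad\sum_if_i\le R,\quad\sum_if_i\,\mathrm{kl}(q_i\|p_i)\le B\Big\}.$$

Under $T_{p,q}$ the crawler's belief that the page is stale rises to $p$ and stays there. It jumps to $q$ when a crawl is requested. The host thus postpones true alarms and raises false ones, although it knows the state exactly.

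Our main guarantee transfers this formula to arbitrary noise. For $b>0$, define $\varphi(b)$ by

$$\varphi=1+(1-p)\log(1-p),\qquad b=\mathrm{kl}(\varphi\|p),\qquad 0<p<1-1/e. \tag{5}$$

The first equation says that $L(p,\varphi)=1$. As $p$ increases, $\varphi$ decreases from $1$ to $1-1/e$ and $b$ decreases from $\infty$ to $0$, so $\varphi(b)$ is well defined.

**Theorem 3.** *For every instance, every $R>0$ and all $0<p<q\le1$, with $L=L(p,q)$,*

$$F\Big(\frac RL,\ \frac RL\,\mathrm{kl}(q\|p)\Big)\ \ge\ \frac qL\,F(R,\infty). \tag{6}$$

*If $q<1$, equality holds for identical noiseless pages with $R=m\Delta$. In particular, for every $b>0$,*

$$\min_{\text{instances},\,R}\ \frac{F(R,bR)}{F(R,\infty)}=\varphi(b).$$

*Moreover, $\varphi(b)\ge1-e^{-b}$, and $1-\varphi(b)\sim e^{-b}$ as $b\to\infty$.*

Thus $n$ bits per crawl lose at most a $2^{-n}$ fraction of the optimum of [5]. This holds however heterogeneous the pages are, and however many false CISs they generate.

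## 5 A decentralized discrete policy

An average budget permits bursts, which a production system cannot absorb. We now turn any feasible point $(f_i,T_i)$ of (3) into a discrete policy.

Choose the time unit so that $R=m$. Fix $\varepsilon\in(0,1/2]$ and let $\delta=\varepsilon$. Round the rules to $T_i'=\delta(\lfloor T_i/\delta\rfloor+1)$. Hosts issue crawl *orders* at multiples of $\delta$. If page $i$ was last ordered a time $\tau_i$ ago, define two distributions on $\{0,1\}$ by

$$\mathsf P_i(1)=\mathbb P(T_i'=\tau_i\mid T_i'\ge\tau_i,\ W),\qquad \mathsf Q_i(1)=\mathbb P(T_i'=\tau_i\mid T_i'\ge\tau_i),$$

where $W$ records the CISs since that order. The host knows both, while the crawler knows only $\mathsf Q_i$. For an inactive page, both are concentrated on $0$. Let $\mathsf P_h$ and $\mathsf Q_h$ be their products over the $m_h$ pages of host $h$. Set

$$x_i=(1-\varepsilon)f_i\psi(T_i),\qquad f_i'=\frac{x_i}{\psi(T_i')},\qquad u=\log\frac{6k}{\varepsilon^3},\qquad s=\sqrt{\frac{ku}m},$$

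$$\ell_h=\delta\sum_{i\in h}f_i'I(T_i')+sm_h+\frac us,\qquad n_h=\Big\lceil\frac{\ell_h+\log u}{\log2}\Big\rceil,\qquad J=\lceil\varepsilon^{-2}\rceil .$$

> **Algorithm 1: Crawling with coded signals** (one phase, repeated forever)
>
> 1. During $(-1,0]$, crawl every page once.
> 2. Using the seed, activate page $i$ with probability $x_i$, and give it the age $n\delta$, $n\ge0$, with probability $\delta\,\mathbb P(T_i'>n\delta)/\psi(T_i')$. Its host draws a fictitious CIS history of that length, conditioned on $T_i'>n\delta$.
> 3. At each time $j\delta$, $j=1,\dots,J$, and for each host $h$:
>    - The seed supplies $2^{n_h}$ independent candidate order vectors from $\mathsf Q_h$.
>    - The host accepts each candidate $A$ with probability $\min\{1,e^{-\ell_h}\mathsf P_h(A)/\mathsf Q_h(A)\}$.
>    - During $(j\delta,(j+1)\delta]$ it sends the index of the first accepted candidate, or the index $1$ if there is none.
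>    - During $((j+1)\delta,(j+2)\delta]$ the crawler executes these orders. Excess orders are dropped, and spare slots are used arbitrarily.

**Theorem 4.** *Let $b=B/R\in(0,\infty)$ and $\rho=(m/R)\sum_i\mu_i\Delta_i$. If*

$$\frac mk\ \ge\ \frac{16\log(6k/\varepsilon^3)}{\varepsilon^4\min(1,b)^2},$$

*then Algorithm 1, run on an $\varepsilon$-optimal point of (3), is a discrete policy with*

$$O(\pi)\ge F(R,B)-3\varepsilon(2+\rho).$$

Here $\rho$ is the importance-weighted number of changes during one pass over all pages. When $\rho$ is bounded and hosts are large on average, Theorems 1 and 4 match. Feedback, cooperation between hosts and bursts of traffic then bring no asymptotic gain.

### 5.1 Scalability

Apart from the seed, the functions $\mathsf Q_i$ and pending orders, the crawler keeps one age per page. It never handles a raw CIS, and it generates only the selected candidate.

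The host's search is exponential in $m_h$. Splitting large hosts into groups of $O(\log m)$ pages makes the number of candidates polynomial in $m$ for fixed $\varepsilon$ and $b$. The exponent is large, so Algorithm 1 establishes the limit but is not yet a practical code.

## 6 Numerical illustration

**Bits per crawl.** Table 1 evaluates (5).

| Bits per crawl | $\to0$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|
| Fraction of $F(R,\infty)$ | 0.632 | 0.794 | 0.874 | 0.955 | 0.996 |

*Table 1: The sharp guarantee of Theorem 3, rounded down.*

**Bits per change.** Consider identical noiseless pages. By the equality case of (6), a budget of $1/L$ crawls and $\mathrm{kl}(q\|p)/L$ nats per change gives optimal freshness $q/L$. Put $p=xq$ with $x\in(0,1)$ fixed, and let $q\to0$. Then

$$L\sim q,\qquad \mathrm{kl}(q\|p)/L\to x-1-\log x,\qquad 1-q/L\sim q\,x(2-x)/2 .$$

A small staleness $\eta$ therefore needs about $x(2-x)/(2\eta)$ crawls per change, compared with $1/(2\eta)$ without signals. In this limit, one bit per change cuts the crawl traffic to 41%, and one byte per change cuts it to 0.3%. No protocol saves more.

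## 7 Conclusions and future work

We determined how much freshness can be obtained from given crawl and signalling budgets. The optimal rules are explicit for noiseless hosts, and the same formula is the sharp worst case for noisy ones. Low precision is not by itself evidence of a poor protocol, since the optimal rules produce false alarms deliberately.

Three questions remain. For a particular noisy instance, (3) is a variational formula, and we have no closed form for it. Efficient codes approaching the bound would be valuable. Finally, we assumed known parameters and cooperative hosts, and both assumptions should be relaxed.

## References

[1] V. Anantharam and S. Verdú. Bits through queues. *IEEE Trans. Inf. Theory* 42(1), 1996.

[2] E. U. Atay, V. Chandrasekaran and V. Kostina. Rate-cost tradeoffs in nonlinear control. arXiv:2604.20369, 2026.

[3] Y. Azar, E. Horvitz, E. Lubetzky, Y. Peres and D. Shahaf. Tractable near-optimal policies for crawling. *PNAS* 115(32), 2018.

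[4] R. E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing.* Holt, Rinehart and Winston, 1975.

[5] R. Busa-Fekete, J. Zimmert, A. György, L. Qiu, T.-W. Sung, H. Shen, H. Choi, S. Subramaniam and L. Xiao. A scalable crawling algorithm utilizing noisy change-indicating signals. *WWW*, 2025. arXiv:2502.02430.

[6] J. Cho and H. Garcia-Molina. Effective page refresh policies for web crawlers. *ACM Trans. Database Syst.* 28(4), 2003.

[7] T. P. Coleman, N. Kiyavash and V. G. Subramanian. The rate-distortion function of a Poisson process with a queueing distortion measure. *Data Compression Conference*, 2008.

[8] J. C. Ely. Beeps. *American Economic Review* 107(1), 2017.

[9] A. Ephremides and B. Hajek. Information theory and communication networks: an unconsummated union. *IEEE Trans. Inf. Theory* 44(6), 1998.

[10] R. G. Gallager. Basic limits on protocol information in data communication networks. *IEEE Trans. Inf. Theory* 22(4), 1976.

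[11] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory* 56(1), 2010.

[12] A. Kolobov, Y. Peres, C. Lu and E. Horvitz. Staying up to date with online content changes using reinforcement learning for scheduling. *NeurIPS*, 2019.

[13] V. Kostina and B. Hassibi. Rate-cost tradeoffs in control. *IEEE Trans. Automatic Control* 64(11), 2019.

[14] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64(11), 2018.

[15] C. E. Rohrs. *A Lower Bound to Protocol Information in Data Networks.* M.S. thesis, MIT, 1978.

[16] M. Woodford. Information-constrained state-dependent pricing. *J. Monetary Economics* 56, 2009.

## A Proofs

### A.1 The upper bound

The first lemma compares a run of the crawler with runs in which it is fed a fixed transcript.

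**Lemma 1.** *Let $M$ be discrete given $\omega$. Suppose that for each possible value $x$ of $M$, a random variable $\Gamma(x)\ge0$ satisfies $\mathbb E[\Gamma(x)\mid\omega]\le1$. Then $\mathbb E\log\Gamma(M)\le H(M\mid\omega)$.*

*Proof.* Write $p_\omega(x)=\mathbb P(M=x\mid\omega)$. Then

$$\mathbb E[p_\omega(M)\Gamma(M)]\le\mathbb E\sum_xp_\omega(x)\Gamma(x)\le1 .$$

Jensen's inequality gives $\mathbb E\log(p_\omega(M)\Gamma(M))\le0$. ∎

**Proof of Theorem 1.** Fix a large horizon $D$, and append a crawl of every page at time $D$.

*Extracting a rule.* Let $0=t_0\le t_1\le\cdots$ be the crawl times of page $i$. Let $n_i<\infty$ be the expected number of indices $n$ with $t_n<D$, and let $W^{(n)}$ be the page's CIS process restarted at $t_n$. Define the law of a pair $(W,T_i)$ by

$$\mathbb E\,g(W,T_i)=\frac1{n_i}\,\mathbb E\sum_{n:\,t_n<D}g\big(W^{(n)},\,t_{n+1}-t_n\big). \tag{7}$$

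By the strong Markov property at $t_n$ and at $t_n+t$, the process $W$ is Poisson, and its increments after $t$ are independent of its past together with the event $\{T_i\le t\}$. So $T_i$ is a rule.

The intervals fill $[0,D]$, so $n_i\psi(T_i)=D$. Between two crawls, the changes of the page affect the policy only through its CISs. By (1), its expected fresh time in $[0,D]$ is therefore $n_iw_i(T_i)$.

*Building a test.* For $\delta>0$, the rule $U_i=\delta\lceil T_i/\delta\rceil$ takes finitely many values. For $t\le D$ and $v=\delta\lceil t/\delta\rceil$, put

$$\Gamma_i(W,t)=\frac{\mathbb P(U_i=v\mid W\text{ on }[0,t])}{\mathbb P(U_i=v)},$$

with the value $1$ if the denominator vanishes. The numerator is obtained from $\mathbb P(U_i=v\mid W)$ by integrating out the increments after $t$. This function is bounded, and $\mathbb E\,\Gamma_i(W,t)=1$ for each fixed $t$.

The information $I(U_i)$ is the expected logarithm of $\mathbb P(U_i=v\mid W)/\mathbb P(U_i=v)$ at $v=U_i$. Given $T_i$ and $W$ on $[0,T_i]$, this ratio has mean $\Gamma_i(W,T_i)$, again by the strong Markov property. Jensen's inequality yields

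$$I(U_i)\le\mathbb E\log\Gamma_i(W,T_i). \tag{8}$$

*Replaying a transcript.* Suppose $B<\infty$; otherwise this step is not needed. Fix $\omega$ and a possible value $x$ of $M_D$. Feed $x$ to the crawler regardless of what the pages do. Let $\Gamma(x)$ be the product, over all crawl intervals of this run, of the corresponding $\Gamma_i$, evaluated at the interval's CISs and length. Set $\Gamma(x)=0$ if the run is undefined or has infinitely many crawls.

In this run, the page and time of each crawl are functions of earlier crawl results. The crawl exposes a segment of that page which no earlier crawl exposed. Given the earlier results, the CISs in this segment therefore form a Poisson process on an interval of known length, and the new factor has conditional mean $1$. Fatou's lemma gives $\mathbb E[\Gamma(x)\mid\omega]\le1$.

The run with $x=M_D$ is the real run. Lemma 1, (7) and (8) now give

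$$\sum_in_iI(U_i)\le H(M_D\mid\omega).$$

*Conclusion.* Fix $\varepsilon\in(0,1)$ and put $f_i=(1-\varepsilon)n_i/D$. For all large $D$, and for every $\delta$, we have $\sum_if_i\le R$ and $\sum_if_iI(U_i)\le B$. For small $\delta$ we also have $f_i\psi(U_i)\le(1-\varepsilon)(1+\delta n_i/D)\le1$. So $(f_i,U_i)$ is feasible in (3). Since $w_i(U_i)\ge w_i(T_i)$, the average freshness on $[0,D]$ is at most $F(R,B)/(1-\varepsilon)$. Let $D\to\infty$ and then $\varepsilon\to0$. ∎

### A.2 Noiseless pages

The next lemma holds for any page, and is used again in A.3.

**Lemma 2.** *Let $0<p<q\le1$, let $\tau,c,a$ be as in (4), and put $G(t)=e^{-c(t-\tau)_+}$. Let $U\ge\tau$ be a possibly infinite stopping time of $W$ with*

$$\mathbb E\int_\tau^UG(t)\,dt=q-p. \tag{9}$$

*Given $W$, let $T$ have hazard rate $0$ before $\tau$, rate $c$ on $[\tau,U)$, and rate $a$ afterwards. Then $T$ is a rule, and*

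$$\psi(T)=L(p,q),\qquad I(T)\le\mathrm{kl}(q\|p),\qquad w(T)\ge\mathbb E\int_0^UG(t)P_t\,dt .$$

*Proof.* For $t<U$ we have $\mathbb P(T>t\mid W)=G(t)$, which gives the bound on $w$.

By (9), the expected time spent at hazard $c$ is $q-p$. Hence $\mathbb P(T<U)=c(q-p)=1-q$, and the expected time spent at hazard $a$ is $q/a$. Put $r=1+c=(1-p)/(q-p)$. Then $\mathbb E(T-\tau)=q-p+q/a=1/r$, so $\psi(T)=L(p,q)$.

Mutual information is at most the expected divergence of the conditional law of $T$ from any fixed law. Use the density $re^{-r(t-\tau)}$ on $[\tau,\infty)$. The cumulative hazard at $T$ has mean $1$, so

$$I(T)\le(1-q)\log\frac cr+q\log\frac ar-1+r\,\mathbb E(T-\tau)=\mathrm{kl}(q\|p),$$

because $c/r=(1-q)/(1-p)$ and $a/r=q/p$. ∎

We will repeatedly use the identity

$$\frac{e^{-\tau}}{1+c}=q-p. \tag{10}$$

**Proof of Theorem 2.** Scale time so that $\Delta=1$. For $p=q$ the three values are immediate. For $p<q$, the rule $T_{p,q}$ is that of Lemma 2 with $U=\max(S,\tau)$, and (9) follows from (10). Its fresh time is $\int_0^\infty G(t)e^{-t}dt=q$.

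It remains to bound the information from below. We claim that every rule $T$, every $p\in(0,1)$ and every $\theta\ge0$ satisfy

$$I(T)\ \ge\ \theta w(T)-\log z-\frac{1-p}p\Big(\psi(T)-L\big(p,w(T)\big)\Big),\qquad z=1-p+pe^\theta, \tag{11}$$

where $L$ is given by the same formula when $w(T)<p$. With $\tau=-\log(1-p)$, define

$$\ell(s,t)=\theta\,\mathbb 1\{s\le t\}+\frac{(\tau-s)_+-(t-s)_+}p+t-\tau .$$

We first check that $\mathbb E\,e^{\ell(S,t)}\le z$ for every fixed $t\ge0$.

Let $t=\tau+v$ with $v\ge0$. The ranges $S\le\tau$, $\tau<S\le t$ and $S>t$ contribute

$$pe^\theta e^{v-v/p},\qquad pe^\theta\big(1-e^{v-v/p}\big),\qquad 1-p,$$

respectively. These add up to $z$.

Let $t=\tau-v$ with $0\le v\le\tau$. The ranges $S\le t$ and $S>t$ contribute $e^\theta A_1(v)$ and $A_2(v)$, where

$$A_1(v)=e^{v/p}\big(e^{-v}-1+p\big),\qquad A_2(v)=\frac{1-p}{1+p}\big(pe^{v/p}+e^{-v}\big).$$

At $v=0$ the total is $z$. The derivatives are

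$$A_1'=-\frac{1-p}p\,e^{v/p}(1-e^{-v}),\qquad A_2'=\frac{1-p}{1+p}\,e^{v/p}\big(1-e^{-v(1+p)/p}\big).$$

Since $1-e^{-\kappa v}\le\kappa(1-e^{-v})$ for $\kappa\ge1$, we have $A_2'\le-A_1'\le-e^\theta A_1'$. So the total never exceeds $z$.

As $S$ is a function of $W$, the Donsker–Varadhan inequality gives $I(T)\ge I(S;T)\ge\mathbb E\,\ell(S,T)-\log z$. We have $\mathbb P(S\le T)=w(T)$ by (2), $\mathbb E(T-S)_+=\psi(T)-w(T)$ and $\mathbb E(\tau-S)_+=\tau-p$. Substituting these proves (11).

Now let $\psi(T)>0$ and $q=w(T)\in(0,1]$. Optimizing over $\theta$ gives, for every $p\in(0,q)$,

$$I(T)\ge\mathrm{kl}(q\|p)-\frac{1-p}p\big(\psi(T)-L(p,q)\big). \tag{12}$$

In particular, $I(T_{p,q})=\mathrm{kl}(q\|p)$.

Since $\partial_pL=(q-p)/(1-p)^2$, the function $L(\cdot,q)$ increases on $(0,q)$ from $q$ to $-\log(1-q)\in(0,\infty]$. Also $\psi(T)\ge q$. There are three cases.

- If $\psi(T)\ge-\log(1-q)$, then $T_{q,q}$ has the required properties.
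- If $q<\psi(T)<-\log(1-q)$, choose $p$ with $L(p,q)=\psi(T)$. By (12), $T_{p,q}$ has the required properties.
- If $\psi(T)=q$, then (12) gives $I(T)\ge\mathrm{kl}(q\|p)$ for all small $p$, so $I(T)=\infty$. ∎

### A.3 Noisy pages

For $y\in[0,1]$ and $s\in[0,\infty]$, call

$$U_{y,s}=\inf\{t\ge0:\ P_t<y,\ \text{ or }\ P_t\le y\text{ and }t\ge s\}$$

a *threshold time at level $y$*. Since $P_t$ is nonincreasing, $P_t\ge y$ before this time and $P_t\le y$ after it.

**Lemma 3.**

*(a) If $0\le g\le1$ is measurable and $0<C<\int_0^\infty g$, then some threshold time $U$ has $\mathbb E\int_0^Ug=C$.*

*(b) For every rule $T$ with $\psi(T)>0$, there is a threshold time $T^*$ with $\psi(T^*)=\psi(T)$ and $w(T^*)\ge w(T)$. It satisfies*

$$\mathbb E\big[(T^*-t)_+\mid W\text{ on }[0,t]\big]\le\psi(T^*)\,\mathbb 1\{T^*>t\}\qquad\text{for all }t. \tag{13}$$

*Proof.* (a) The function $N(y)=\int_0^\infty g(t)\mathbb P(P_t>y)\,dt$ is nonincreasing and right-continuous, with $N(1)=0$. It is finite for $y>0$, by (1) and Markov's inequality. Let $y$ be the least level with $N(y)\le C$. Then

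$$\mathbb E\int_0^{U_{y,s}}g=N(y)+\int_0^sg(t)\,\mathbb P(P_t=y)\,dt$$

is continuous in $s$ and is at most $C$ at $s=0$. At $s=\infty$ it equals $N(y-)\ge C$ if $y>0$, and $\int_0^\infty g>C$ if $y=0$. So it takes the value $C$.

(b) Apply (a) with $g=1$ and $C=\psi(T)$. Then

$$w(T)-yC\le\mathbb E\int_0^\infty(P_t-y)_+\,dt=w(T^*)-yC .$$

For (13), build $P'$ and $T^{*\prime}$ from the increments of $W$ after $t$. We have $P_{t+v}=P_tP'_v\le P'_v$, so $T^*\le t+T^{*\prime}$. The variable $T^{*\prime}$ has the law of $T^*$ and is independent of $W$ on $[0,t]$. ∎

The next lemma is the key step. It says that any rule, for any noise, can be compressed at least as well as "crawl at the first change" can for a noiseless page.

**Lemma 4.** *For every page, every rule $T$ with $\psi(T)>0$ and all $0<p<q\le1$, there is a rule $\widetilde T$ with*

$$\psi(\widetilde T)=L(p,q)\,\psi(T),\qquad w(\widetilde T)\ge q\,w(T),\qquad I(\widetilde T)\le\mathrm{kl}(q\|p).$$

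*Proof.* Scale time so that $\psi(T)=1$. Replace $T$ by the threshold time $T^*$ of Lemma 3(b), and write $w=w(T^*)$.

Since $c(q-p)=1-q<1$, we have $q-p<\int_\tau^\infty G$. Apply Lemma 3(a) with $g=G\,\mathbb 1_{[\tau,\infty)}$ and $C=q-p$. This gives a second threshold time, at some level $y$. Let $U$ be its maximum with $\tau$, so that (9) holds. Let $\widetilde T$ be the rule of Lemma 2. It remains to show that $\mathbb E\int_0^UG P_t\,dt\ge qw$.

For $x\ge0$, define

$$v_x(t)=\mathbb E\big[(P_t-x)_+\mathbb 1\{T^*>t\}\big],\qquad V_x(t)=\int_t^\infty v_x .$$

Because $P$ is nonincreasing, (13) gives

$$V_x(t)\le\mathbb E\big[(P_t-x)_+(T^*-t)_+\big]\le v_x(t). \tag{14}$$

Thus $V_0'\le-V_0$ almost everywhere, and $V_0(0)=w$. In the same way, $\mathbb E(T^*-t)_+\le\mathbb P(T^*>t)$. Integrating these two differential inequalities yields

$$V_0(\tau)\le we^{-\tau},\qquad\mathbb E(T^*-\tau)_+\le e^{-\tau}. \tag{15}$$

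Integration by parts and (14) give

$$\int_\tau^\infty Gv_y=V_y(\tau)-c\int_\tau^\infty GV_y\ \ge\ V_y(\tau)-c\int_\tau^\infty Gv_y .$$

Also $V_y(\tau)\ge V_0(\tau)-y\,\mathbb E(T^*-\tau)_+$. With (15) and (10), this shows that

$$\int_\tau^\infty Gv_y\ \ge\ \frac{V_0(\tau)}{1+c}-y(q-p).$$

Now $P_t\ge y$ on $[\tau,U)$ and $P_t\le y$ after $U$. By (9),

$$\mathbb E\int_\tau^UGP_t\,dt=y(q-p)+\mathbb E\int_\tau^\infty G\,(P_t-y)_+\,dt\ \ge\ y(q-p)+\int_\tau^\infty Gv_y\ \ge\ \frac{V_0(\tau)}{1+c}.$$

On $[0,\tau]$ we have $G=1$ and $\mathbb E\int_0^\tau P_t\,dt\ge w-V_0(\tau)$. Adding the two parts, and using (15) and (10) once more,

$$\mathbb E\int_0^UGP_t\,dt\ \ge\ w-\frac c{1+c}V_0(\tau)\ \ge\ w\big(1-c(q-p)\big)=qw. \qquad∎$$

**Proof of Theorem 3.** Take a feasible point $(f_i,T_i)$ for $F(R,\infty)$. We may set $f_i=0$ whenever $\psi(T_i)=0$. By Lemma 4, the point $(f_i/L,\widetilde T_i)$ is feasible for the budgets on the left of (6), and its value is at least $q/L$ times the original value. This proves (6).

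For equality, let all pages be noiseless, with $\Delta_i=1$, $\mu_i=1/m$ and $R=m$. The choice $T_i=S$, $f_i=1$ shows that $F(R,\infty)=1$. Use (11) with $\theta=\log\frac{q(1-p)}{p(1-q)}$. After rearranging, every rule satisfies

$$\Big(\theta+\frac1p\Big)w(T)\le I(T)+\frac{1-p}p\,\psi(T)+K,\qquad K=\log z+1-\frac{1-p}p\,\tau .$$

Here $K\ge0$, because $z\ge1$ and $\tau\le p/(1-p)$. Equality holds at $(w,I,\psi)=(q,\mathrm{kl}(q\|p),L)$. Multiply the inequality for $T_i$ by $f_i/m$ and sum over $i$. The value $\Phi$ of any feasible point for the left side of (6) then satisfies

$$\Big(\theta+\frac1p\Big)\Phi\le\frac{\mathrm{kl}(q\|p)}L+\frac{1-p}p+\frac KL=\Big(\theta+\frac1p\Big)\frac qL .$$

This proves equality. The case $L=1$ gives the formula for the minimum.

Finally, take $q=1$ and $p=e^{-b}$ in (6). Then $1\le L\le1/(1-p)$, so every instance has $F(R,bR)\ge(1-e^{-b})F(R,\infty)$. Hence $\varphi(b)\ge1-e^{-b}$. As $p\to0$ in (5), we have $1-\varphi\sim p$ and $b=\log(1/p)+o(1)$, which gives the asymptotic statement. ∎

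### A.4 The discrete policy

**Proof of Theorem 4.** Recall that $R=m$, $B=bm$ and $\delta=\varepsilon$. The hypothesis implies $s\le1$, and clearly $u\ge1$.

*Rounding.* The rule $T_i'$ is a function of $T_i$, and $T_i<T_i'\le T_i+\delta$. Hence $I(T_i')\le I(T_i)$ and $f_i'\le(1-\varepsilon)f_i$. Consider a page with $\psi(T_i)>0$, and mark the quantities of the rounded rule with primes. Rounding adds at most $\delta$ to the stale time of an interval, and only if $S\le T'$. By (2), $\psi'-w'\le\psi-w+\delta\Delta w'$. Since $w'\ge w$, we get $\psi'/w'\le\psi/w+\delta\Delta$, and so $w'/\psi'\ge w/\psi-\delta\Delta$. Therefore

$$\Phi:=\sum_i\mu_if_i'w_i(T_i')\ge F(R,B)-2\varepsilon-\varepsilon\rho. \tag{16}$$

*The messages fit.* A window of length $\delta$ contains at least $\delta B/\log2-1$ bit slots. Using $k\log(4u)\le2ku\le2\sqrt{kmu}$ and then the hypothesis,

$$\Big(1+\sum_hn_h\Big)\log2\ \le\ (1-\varepsilon)\delta B+2\sqrt{kmu}+k\log(4u)\ \le\ (1-\varepsilon)\delta B+4\sqrt{kmu}\ \le\ \delta B .$$

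*An ideal process.* Start as in step 2, but draw the order indicators $A_i$ independently from $\mathsf P_i$, and execute orders instantly. For the analysis, complete each fictitious CIS history with fictitious changes, and count inactive pages as stale. The pages are then independent, and each active page is a stationary regenerative process on the grid, with cycle $T_i'$. So the expected weighted freshness, averaged over any epoch, is $\Phi$.

Let $Z_i=\log(\mathsf P_i(A_i)/\mathsf Q_i(A_i))$ at a given epoch. Over a full cycle these terms add up to the logarithm of $\mathbb P(T_i'=t\mid W)/\mathbb P(T_i'=t)$ at $t=T_i'$. The renewal-reward formula gives

$$\mathbb EA_i=\delta f_i',\qquad\mathbb EZ_i=\delta f_i'I(T_i').$$

Given its activity and age, page $i$ has $A_i\sim\mathsf Q_i$. Hence $\mathbb Ee^{Z_i}\le\mathbb E[1/\mathsf Q_i(A_i)]\le2$. Also $\mathbb Ee^{-Z_i}\le1$. For $s\in[0,1]$ and real $\zeta$,

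$$e^{s\zeta}\le1+s\zeta+s^2(e^{|\zeta|}-1-|\zeta|)\le1+s\zeta+s^2(e^\zeta+e^{-\zeta}-2).$$

So $\mathbb Ee^{sZ_i}\le\exp(s\,\mathbb EZ_i+s^2)$. Markov's inequality and Hoeffding's inequality give, respectively,

$$\mathbb P\Big(\sum_{i\in h}Z_i>\ell_h\Big)\le e^{-u},\qquad\mathbb P\Big(\sum_iA_i>\delta m\Big)\le e^{-2\varepsilon^4m}\le e^{-u}. \tag{17}$$

*Coupling.* Fix the state of host $h$. A candidate is accepted with some probability $\eta\le e^{-\ell_h}$, and there are $N=2^{n_h}\ge ue^{\ell_h}$ candidates. The host therefore selects a given vector $A$ with probability at least

$$\min\{\mathsf Q_h(A),e^{-\ell_h}\mathsf P_h(A)\}\sum_{n=0}^{N-1}(1-\eta)^n\ \ge\ (1-e^{-u})\min\{e^{\ell_h}\mathsf Q_h(A),\mathsf P_h(A)\}.$$

The law of its choice is thus within total variation distance $e^{-u}+\mathsf P_h(\sum_{i\in h}Z_i>\ell_h)$ of $\mathsf P_h$.

Couple the real and ideal orders, epoch by epoch, until they first differ. Call the phase *bad* if they ever differ, or if some epoch has more than $\delta m$ ideal orders. By (17), this has probability at most $J(2k+1)e^{-u}\le\varepsilon$. In a phase that is not bad, every ideal order is executed within time $2\delta$.

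*Freshness.* Suppose the phase is not bad and page $i$ is fresh in the ideal process at time $t\in[0,J\delta]$. Then it is really fresh at time $t+2\delta$, unless one of the following happens.

- It changes in $(t,t+2\delta]$. This has probability at most $2\delta\Delta_i$.
- Its last order is fictitious, and it really changed in $(-1,0]$. This also requires no change in $(0,t]$. The probability is thus at most $\Delta_ie^{-\Delta_it}$, whose integral over $t$ is at most $1$.

The expected weighted fresh time in a phase is therefore at least $J\delta(\Phi-2\varepsilon\rho-\varepsilon)-1$. The phase has length $J\delta+1+2\delta$, which lies between $1/\varepsilon$ and $J\delta+2$. Since $\Phi\le1$, it follows that $O(\pi)\ge\Phi-2\varepsilon\rho-4\varepsilon$. Combining this with (16) proves the theorem. ∎

## B Gallager's protocol information

Items arrive in $m$ independent Poisson streams of rate $1$. A sender observes the arrivals as they occur. A receiver sees only $\omega$ and the transcript. It must release the items of each stream in order, and never before they arrive.

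Let $Q_i(t)$ be the number of unreleased items in stream $i$, with $Q_i(0)=0$. In accordance with Little's law, the mean delay is

$$\limsup_{D\to\infty}\frac1{mD}\sum_i\int_0^D\mathbb EQ_i(t)\,dt .$$

Let $b_m(d)$ be the infimum of $B/m$ over protocols with $H(M_t\mid\omega)\le Bt+o(t)$ and mean delay at most $d$. This is the operational form of the message-start problem in [10]. Gallager's rate-distortion function also admits releases that depend on future arrivals, and we do not evaluate that relaxation.

For a distribution $\sigma$ on $\{0,1,\dots\}$, put

$$\mathcal K(\sigma)=\sum_{n\ge0}\sigma_n\log\frac{\sigma_n}{\sigma_{n+1}},\qquad\mathcal J(d)=\inf\Big\{\mathcal K(\sigma):\sum_nn\sigma_n\le d\Big\}.$$

**Theorem 5.** *For every $d>0$, we have $b_m(d)\ge\mathcal J(d)$ for all $m$, and $b_m(d)\to\mathcal J(d)$ as $m\to\infty$. Moreover, $\mathcal J(d)\ge\frac1{4(d+1)^2}$, and $\mathcal J(d)=O(d^{-2})$ as $d\to\infty$.*

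The proof uses a queue as a test channel, as in [1, 7], but with a state-dependent service rate.

*Proof. Lower bound.* Fix $y_0=0$ and $y_n>0$ for $n\ge1$, with $y_n=2$ for all $n>N$. Put $v_0=1$, $v_n=1/(y_1\cdots y_n)$ and $V=\sum_nv_n<\infty$. For one stream and a fixed release schedule, define

$$\Gamma_t=\prod_{\text{releases up to }t}y_{Q^-}\cdot\exp\Big(-\int_0^t(y_{Q(s)}-1)\,ds\Big),$$

where $Q^-$ is the backlog just before the release. Simultaneous releases are processed one at a time. After a release from an empty queue, $\Gamma_t$ stays $0$.

Consider the vector $e_t(n)=\mathbb E[\Gamma_t\mathbb 1\{Q(t)=n\}]$, with $e_t(-1)=0$. Between releases it solves $\dot e(n)=e(n-1)-y_ne(n)$. At a release, $e(n)$ is replaced by $y_{n+1}e(n+1)$. Both evolutions preserve the coordinatewise order and fix $v$. Since $e_0\le v$, we get $\mathbb E\Gamma_D\le V$.

Fixing $\omega$ and the transcript fixes all $m$ schedules. Lemma 1, applied to the product of the $m$ variables $\Gamma^{(i)}_D/V$, gives

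$$\sum_i\mathbb E\log\Gamma^{(i)}_D\le H(M_D\mid\omega)+m\log V .$$

Matching the upward and downward crossings of each level shows that

$$\sum_{\text{releases}}\log y_{Q^-}=\sum_{\text{arrivals}}\log y_{Q^-+1}-\sum_{n=1}^{Q(D)}\log y_n .$$

By causality, the sum over arrivals has mean $\mathbb E\int_0^D\log y_{Q(t)+1}\,dt$.

The delay constraint lets us take $D\to\infty$ along a sequence with two properties: $\frac1m\sum_i\mathbb EQ_i(D)\le d+1$, and the backlog distribution, averaged over time and streams, converges to a distribution $\sigma$ with mean at most $d$. This sequence does not depend on $y$. In the limit,

$$\frac Bm\ge\sum_{n\ge1}\big(\sigma_{n-1}\log y_n-\sigma_ny_n+\sigma_{n-1}\big).$$

The supremum of the $n$-th term over $y_n>0$ is $\sigma_{n-1}\log(\sigma_{n-1}/\sigma_n)$. Optimizing the first $N$ terms and letting $N\to\infty$ gives $B/m\ge\mathcal K(\sigma)\ge\mathcal J(d)$.

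*Achievability.* Take $\delta\in(0,d)$ and $\sigma$ with mean at most $d-\delta$ and $\mathcal K(\sigma)<\infty$. Its support is a half-line. Shifting it down if necessary, we may assume that all $\sigma_n>0$.

For each stream, run a virtual queue with the real arrivals and with service rates $y_0=0$ and $y_n=\sigma_{n-1}/\sigma_n$. Start it from $\sigma$, using the seed. By detailed balance it is stationary.

In an epoch of length $\delta$, let $X$ consist of the initial queue lengths and the arrival paths, and let $Y$ be the vector of departure counts. Comparing the departure paths with independent Poisson processes of rate $1$ gives

$$I(X;Y)\le m\delta\sum_n\sigma_n(y_n\log y_n-y_n+1)=m\delta\,\mathcal K(\sigma).$$

The strong functional representation lemma [14] states that, if $I(X;Y)<\infty$, there is a variable $Z$ independent of $X$ such that $Y$ is a function of $(X,Z)$ and, in bits,

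$$H(Y\mid Z)\le I(X;Y)+\log_2(I(X;Y)+1)+4 .$$

Put an independent copy of $Z$ for each epoch into the seed. The sender generates $Y$ in this way and transmits it at the end of the epoch. The rate per stream is at most $\mathcal K(\sigma)+o(1)$ as $m\to\infty$.

The receiver ignores as many departures as the virtual queue held initially, and releases one item for each later departure. No release is premature. At the end of each epoch the real backlog is at most the virtual one, so its mean never exceeds $d$. Thus $\limsup_mb_m(d)\le\mathcal J(d-\delta)$.

The quantity $\mathcal K(\sigma)$ is the relative entropy of the shifted distribution $(\sigma_{n-1})_n$ with respect to $\sigma$, so $\mathcal J$ is convex. Geometric distributions show that $\mathcal J$ is finite on $(0,\infty)$. It is therefore continuous there, and we may let $\delta\to0$.

*Order of decay.* Put $\sigma_{-1}=0$. The Hellinger lower bound on relative entropy, Hardy's inequality and Jensen's inequality give

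$$\mathcal K(\sigma)\ge\sum_{n\ge0}\big(\sqrt{\sigma_n}-\sqrt{\sigma_{n-1}}\big)^2\ge\frac14\sum_{n\ge0}\frac{\sigma_n}{(n+1)^2}\ge\frac1{4(d+1)^2}.$$

For the upper bound, take $\sigma_n=\binom{n+2}2(1-x)^3x^n$ with $x=d/(d+3)$, which has mean $d$. Then

$$\frac{\sigma_{n-1}}{\sigma_n}-1=\frac{1-x}x-\frac2{(n+2)x},\qquad\sum_n\frac{\sigma_n}{(n+2)^2}\le\frac{(1-x)^2}2 .$$

Bounding relative entropy by the $\chi^2$ divergence gives $\mathcal K(\sigma)\le6(1-x)^2/x^2=54/d^2$. ∎
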